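\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\title{Optimal Tail Bounds and Exact Large Deviation Rates\\ for Heavy-Tailed U-Statistics of Any Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $2\le p\le n$, we bound the $L^p$ norm of a U-statistic of rank $r$ by a constant times $(p/n)^{(r-1)/2}$ times the $L^p$ norm of a mean of $n$ independent copies of its kernel. The constant depends only on the order, and the bound is optimal for every growth of the kernel's moments. It gives a finite sample tail bound with the correct Gaussian variance and the correct jump term. For kernels with tails $\exp(-x^{1/\alpha})$, $\alpha>1$, it gives the optimal large deviation speed $n^{(r+1)/(2\alpha+r-1)}$. We also find the exact constant at this speed for every rank. In the degenerate case it comes from one large observation combined with a small tilt of all the others. For non-degenerate kernels we obtain the exact rate through the transition from Gaussian to one-jump behavior, and a necessary and sufficient condition for the tail of the kernel to determine the rate.
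\end{abstract}

\section{Introduction}

Let $X,X_1,X_2,\dots$ be independent with law $\mu$ on a Polish space $S$. For a symmetric, centered, square integrable kernel $h:S^m\to\mathbb R$ and $n\ge m$, put
\[
U_n=U_n(h)=\binom nm^{-1}\sum_{i_1<\dots<i_m\le n}h(X_{i_1},\dots,X_{i_m}).
\]
We identify a kernel with the random variable obtained by evaluating it at independent observations. Write $k=\lfloor n/m\rfloor$, $h_1(x)=\E h(x,X_2,\dots,X_m)$ and $\sigma_1^2=\E h_1^2$.

Our starting point is a bound of Bakhshizadeh \cite{B}. For a centered variable $\xi$ with $\bP(\xi>x)\le e^{-I(x)}$, where $I$ is nondecreasing, and for $0<\beta\le1$, let
\[
B_n(x;\xi,I)=\exp\Big(-\frac{x^2}{2nv}\Big)+\exp\Big(-\beta I(x)\max\Big\{\frac12,\,1-\frac{\beta nvI(x)}{2x^2}\Big\}\Big),
\]
with $v=\E[\xi^2e^{\beta I(x)\xi_+/x}\one_{\xi\le x}]$. The main theorem of \cite{B} states that if $\bP(h>x)\le e^{-I(x)}$ for all $x\ge0$, then
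\begin{equation}\label{eq:old}
\bP(U_n>t)\le B_k(kt;h,I)+\binom nm e^{-I(kt)} .
\end{equation}
For four families of kernels it is also shown there that $-\log\bP(U_n>t)\sim I(kt)$. That paper asks for sharp constants in both regions of decay, for necessary conditions for this limit, for sharp bounds when the limit fails, and for a treatment of polynomial tails. We prove the following.
\begin{enumerate}
\item An optimal finite sample inequality for every order and rank, which uses only the distribution of the kernel (Theorem \ref{thm:main} and Proposition \ref{prop:lower}). It allows one to replace $\Var(h)/k$ in \eqref{eq:old} by $m^2\sigma_1^2/n$, the tail of $h$ by that of $h_1$, and $\binom nm$ by $n$ (Corollary \ref{cor:sharp}).
\item Logarithmic asymptotics with exact constants for every rank (Theorem \ref{thm:ldp} and Corollary \ref{cor:fixed}). For degenerate kernels the speed exceeds the one in \eqref{eq:old} by a power of $n$.
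\item A necessary and sufficient condition for $-\log\bP(U_n>t)\sim I(kt)$ among kernels with Weibull-type tails (Theorem \ref{thm:iff}), and exact asymptotics for polynomial tails (Corollary \ref{cor:poly}).
\end{enumerate}

\subsection{Related works}

Inequality \eqref{eq:old} combines a bound for sums \cite{BMP} with Hoeffding's comparison between $U_n$ and a mean of $k$ independent copies of $h$ \cite{H}. This comparison does not see degeneracy. Theorem \ref{thm:main} is a version of it that does.

Gin\'e, Lata{\l}a and Zinn \cite{GLZ} and Adamczak \cite{A} proved general moment inequalities for degenerate kernels, and Giraudo \cite{G} proved an exponential inequality in terms of the tail of the kernel. To compare these results, suppose that $h$ has rank $r$ and $\bP(|h|>x)\le2\exp(-x^{1/\alpha})$ with $\alpha>1$. For fixed $t$ one obtains $\bP(U_n>t)\le C\exp(-cn^\kappa)$ with the following exponents.
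\[
\begin{array}{c|c|c|c}
\text{\eqref{eq:old}}&\text{\cite[Theorem 1.13]{G}}&\text{direct substitution in \cite[Theorem 6]{A}}&\text{Corollary \ref{cor:weibull}}\\ \hline
\rule{0pt}{4ex}\dfrac1\alpha&\dfrac r{2\alpha+r}&\dfrac{r+1}{2\alpha+r+1}&\dfrac{r+1}{2\alpha+r-1}
\end{array}
\]
For $r\ge2$ the last exponent is strictly the largest, and Remark \ref{rem:example} shows that it is attained. Terms that mix a jump with a Gaussian fluctuation are known, up to unspecified constants, for polynomials in independent variables \cite{KL,GSS}. Related bounds for kernels of order two with a product structure are in \cite{CK}. We assume no such structure.

Arcones \cite{Ar}, Maurer \cite{Ma} and Minsker \cite{Mi} obtained bounds governed by $m^2\sigma_1^2$ under boundedness or structural conditions. Eichelsbacher and Schmock \cite{ES} proved rank-dependent moderate deviation principles in which jumps do not contribute to the rate. Their rate is the branch $y=0$ of our formula \eqref{eq:rate}. For $m=1$, that formula goes back to A.~V.~Nagaev \cite{N69}; see also \cite{BKLP}.

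\subsection{Some applications}

Gini's mean difference and the sample variance are among the examples of \cite{B}. For data with Weibull-type tails, Theorem \ref{thm:ldp} gives their deviation rates in the Gaussian and transition regions as well as in the one-jump region. Degenerate kernels arise in testing, for example when a product of two means is estimated and both vanish. Remark \ref{rem:example} computes the logarithmic $p$-value of such a statistic.

\section{Main results}

For a kernel $f$ of order $d$, let $\|f\|_s$ and $\langle\cdot,\cdot\rangle$ refer to the measure $\mu^d$. A kernel of order $0$ is a constant $c$, and $U_n(c)=c$. The Hoeffding projections are
\[
\pi_jf(x_1,\dots,x_j)=\sum_{J\subset[j]}(-1)^{j-|J|}\,\E[f(X_1,\dots,X_d)\mid X_i=x_i,\ i\in J].
\]
They satisfy $\|\pi_jf\|_s\le2^j\|f\|_s$. A symmetric $f$ is \emph{canonical} if $\pi_df=f$. Put
\[
R_{n,r}(h)=\sum_{j=r}^m\binom mjU_n(\pi_jh).
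\]
The \emph{rank} of a nonzero centered kernel $h$ is the least $r$ with $\pi_rh\ne0$. For this $r$, Hoeffding's decomposition says that $U_n=R_{n,r}(h)$.

\subsection{Finite sample upper bound}

For $p\ge2$ write $\delta=p/n$ and
\[
\Lambda_{n,p}(f)=\sup_{2\le s\le p}\ \frac1s\,\delta^{1-1/s}\|f\|_s .
\]
We use two known facts.
\begin{itemize}
\item[(L)] If $\xi,\xi_1,\dots,\xi_n$ are i.i.d.\ and symmetric, then $\|n^{-1}\sum\xi_i\|_p\le C\Lambda_{n,p}(\xi)$, and the reverse inequality holds for $p\le n$. The constants are universal \cite[Corollary 2]{L}. By symmetrization the same holds for centered variables.
\item[(H)] For $f$ of order $d$, $U_n(f)$ is an average of variables, each distributed as the mean of $\lfloor n/d\rfloor$ independent copies of $f$ \cite{H}.
\end{itemize}

We will cut the kernel into $d$ pieces, each well behaved in one coordinate uniformly in the others. The telescoping product below is a familiar device for inequalities of Loomis--Whitney type. Splitting sets by the size of their sections was used for U-statistics in \cite{LZ}.

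\begin{lemma}\label{lem:split}
Let $\Psi:S^d\to[1,\infty)$ satisfy $\int\Psi\,d\mu^d\le2$. There is a measurable partition $E_1,\dots,E_d$ of $S^d$ such that, for each $j$ and almost every value of $(x_i)_{i\ne j}$,
\[
\int\Psi^{1/d}\,\one_{E_j}\,\mu(dx_j)\le2 .
\]
\end{lemma}

\begin{proof}
Let $M_j$ be the integral of $\Psi$ over $x_{j+1},\dots,x_d$, and let $D_j=M_j/M_{j-1}$. Then $\int D_j\,\mu(dx_j)=1$ and $\Psi=M_0D_1\cdots D_d$ almost everywhere. Let $E_j$ be the set where $j$ is the first index maximizing $D_j$. On $E_j$ we have $\Psi^{1/d}\le2D_j$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $h\in L^2(\mu^m)$ be symmetric, not necessarily centered. For $1\le r\le m\le n$ and $p\ge2$,
\begin{equation}\label{eq:main}
\|R_{n,r}(h)\|_p\le C_m\min\{1,p/n\}^{(r-1)/2}\,\Lambda_{n,p}(h).
\end{equation}
Consequently, for all $t,L>0$,
\begin{equation}\label{eq:maintail}
\bP(|R_{n,r}(h)|>t)\le\Big(\frac{C_m(p/n)^{(r-1)/2}\Lambda_{n,p}(h\one_{|h|\le L})}{t}\Big)^p+\frac{C_m\E h^2\one_{|h|>L}}{n^rt^2}.
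\end{equation}
\end{theorem}

\begin{proof}
Inequality \eqref{eq:maintail} follows from Markov's inequality and \eqref{eq:main}, used with exponent $p$ for $h\one_{|h|\le L}$ and exponent $2$ for $h\one_{|h|>L}$. For \eqref{eq:main} it suffices to prove
\[
\|U_n(f)\|_p\le C\min\{1,\delta\}^{(d-1)/2}\Lambda_{n,p}(f)
\]
for canonical $f$ of order $d\ge1$, where $C$ denotes constants depending only on $d$. If $d=1$ or $p>n$, this follows from (H) and (L). Assume $d\ge2$ and $p\le n$, and scale $f$ so that $\Lambda_{n,p}(f)=\delta$. Then
\begin{equation}\label{eq:norm}
\E|f|^s\le\delta s^s\qquad(2\le s\le p).
\end{equation}

\emph{Step 1: decoupling and splitting.}
Let $(X_i^1),\dots,(X_i^d)$ be independent samples. By averaging over permutations, $U_n(f)$ is an average of variables distributed as $N^{-d}\sum_{\mathbf i\in[N]^d}f(X^1_{i_1},\dots,X^d_{i_d})$, where $N=\lfloor n/d\rfloor$. Since $f$ is canonical, this sum is a conditional expectation of the sum over $[n]^d$. Hence
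\begin{equation}\label{eq:dec}
\|U_n(f)\|_p\le Cn^{-d}\Big\|\sum_{\mathbf i\in[n]^d}f(X^1_{i_1},\dots,X^d_{i_d})\Big\|_p .
\end{equation}
Symmetrizing in each sample bounds the last norm by $2^d\|T(f)\|_p$, where
\[
T(f)=\sum_{\mathbf i\in[n]^d}\eps^1_{i_1}\cdots\eps^d_{i_d}f(X^1_{i_1},\dots,X^d_{i_d})
\]
and the $\eps_i^j$ are independent random signs.

By \eqref{eq:norm}, Lemma \ref{lem:split} applies to $\Psi=1+\sum_{s=2}^{\lfloor p\rfloor}(|f|/(2s))^s$. Put $f_j=f\one_{E_j}$. For integers $2\le s\le p/d$ we have $\Psi^{1/d}\ge(|f|/(2ds))^s$, so
\begin{equation}\label{eq:section}
\int|f_j|^s\,\mu(dx_j)\le(4ds)^s\quad\text{almost everywhere.}
\end{equation}
It remains to show that $\|T(f_j)\|_p\le Cp(pn)^{(d-1)/2}$. We treat $j=1$; the other cases are identical.

\emph{Step 2: the distinguished coordinate.}
For $\mathbf j=(i_2,\dots,i_d)$, write $X_{\mathbf j}=(X^2_{i_2},\dots,X^d_{i_d})$ and $\eps_{\mathbf j}=\eps^2_{i_2}\cdots\eps^d_{i_d}$. Then
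\[
T(f_1)=\sum_i\eps_i^1Z(X_i^1),\qquad Z(x)=\sum_{\mathbf j}\eps_{\mathbf j}f_1(x,X_{\mathbf j}).
\]
Apply (L) conditionally on $Z$. The quantity $\delta^{-1/s}\|Z\|_{L^s(\mu)}$ is log-convex in $1/s$. At the cost of a factor $3/2$ we may therefore restrict $s$ to $\mathcal S=\{2,3,\dots,\lfloor p\rfloor\}\cup\{p\}$, and
\[
\E|T(f_1)|^p\le(Cp)^p\sum_{s\in\mathcal S}s^{-p}\delta^{-p/s}\,\E\|Z\|_{L^s(\mu)}^p .
\]
Define $w_s(y)=s^{-s}\int|f_1(x,y)|^s\mu(dx)$ and $\bar w_s=n^{-(d-1)}\sum_{\mathbf j}w_s(X_{\mathbf j})$. Minkowski's inequality, Khinchine's inequality in each of the $d-1$ sign sequences, and Jensen's inequality give, in turn,
\begin{align*}
\E_\eps\|Z\|^p_{L^s(\mu)}&\le\Big(\int(\E_\eps|Z(x)|^p)^{s/p}\mu(dx)\Big)^{p/s}\\
&\le p^{p(d-1)/2}\Big(\int\Big(\sum_{\mathbf j}f_1(x,X_{\mathbf j})^2\Big)^{s/2}\mu(dx)\Big)^{p/s}
\le(pn)^{p(d-1)/2}s^p\,\bar w_s^{\,p/s}.
\end{align*}
Let $W_s$ be a sum of $n$ independent copies of $w_s$. Partitioning $[n]^{d-1}$ into cyclic diagonals writes $\bar w_s$ as an average of variables distributed as $W_s/n$. Since $p/s\ge1$, convexity gives
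\begin{equation}\label{eq:W}
\E|T(f_1)|^p\le\big(Cp(pn)^{(d-1)/2}\big)^p\sum_{s\in\mathcal S}\E(W_s/p)^{p/s}.
\end{equation}

\emph{Step 3: the remaining sums.}
Put $q=p/s$. By \eqref{eq:norm}, $\E W_s\le p$.

If $s\le p/d$, then $w_s\le D:=(4d)^s$ by \eqref{eq:section}. Since $e^x\le1+2x$ on $[0,1]$, we have $\E e^{W_s/D}\le e^{2p}$. Using $x^q\le p^qe^x$, we get $\E(W_s/p)^q\le D^qe^{2p}=(4de^2)^p$.

If $s>p/d$, then $q<d$ and $\E w_s^q\le s^{-p}\E|f|^p\le d^p\delta$. Rosenthal's inequality for nonnegative variables gives
\[
\E W_s^q\le C\big((\E W_s)^q+n\E w_s^q\big)\le C(p^q+pd^p).
\]
In both cases $\E(W_s/p)^q\le C^p$. Since $|\mathcal S|\le2^p$, \eqref{eq:W} completes the proof.
\end{proof}

\subsubsection{Parameters of inequality \eqref{eq:main}}

\begin{lemma}\label{lem:Lambda}
Let $\omega:(0,\infty)\to(0,\infty)$ grow at most polynomially, with $\omega(x)/x$ nondecreasing. If $2\le p\le n$, $u>0$ and $\|f\|_s\le K\omega(\min\{s,u\})$ for $2\le s\le p$, then
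\[
\Lambda_{n,p}(f)\le\delta^{1/2}\|f\|_4+C_\omega K\delta^{2/3}+eK\delta\,\omega(u)/u .
\]
If $\|f\|_s\le K\omega(s)$ for all $s\ge2$, then $\Lambda_{n,p}(f)\le C_\omega K(\delta^{1/2}+\omega(p)/n)$ for all $p\ge2$.
\end{lemma}

\begin{proof}
The range $s\le4$ gives the first term. The range $4<s<\log(1/\delta)$ gives at most $K\delta^{3/4}\omega(\log(1/\delta))\le C_\omega K\delta^{2/3}$. For $s\ge\log(1/\delta)$, use $\delta^{1-1/s}\le e\delta$ and $\omega(\min\{s,u\})/s\le\omega(u)/u$. For the last assertion take $u=p$, noting that only the third range occurs when $p>n$.
\end{proof}

\begin{corollary}\label{cor:weibull}
Suppose $\|h\|_s\le Ks^\alpha$ for all $s\ge2$, where $\alpha\ge1$. There is $c=c(m,\alpha)>0$ such that, for all $t>0$,
\[
\bP(|R_{n,r}(h)|>Kt)\le2\exp\Big(-c\min\big\{nt^{2/r},\ (n^{r+1}t^2)^{1/(2\alpha+r-1)}\big\}\Big).
\]
\end{corollary}

\begin{proof}
Theorem \ref{thm:main} and Lemma \ref{lem:Lambda} give $\|R_{n,r}(h)\|_p\le CK\delta^{(r-1)/2}(\delta^{1/2}+p^\alpha/n)$. This is at most $Kt/e$ when $p$ is a small multiple of the displayed minimum. Apply Markov's inequality if this $p$ is at least $2$. Otherwise the claim is trivial for small $c$.
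\end{proof}

The next bound, like \eqref{eq:old}, asks only for finite variance on the left tail.

\begin{corollary}\label{cor:sharp}
Let $\E h=0$, $\E h^2<\infty$ and $0<L\le\infty$. Suppose that $f=h\one_{h\ge-L}$ satisfies $\|f\|_s\le Ks^\alpha$ for all $s\ge2$, where $\alpha\ge1$, and that $\bP(\pi_1f>x)\le e^{-I_1(x)}$ with $I_1$ nondecreasing. For all $t,u>0$,
\begin{align*}
\bP(U_n>t+2u)\le{}&B_n(nt/m;\pi_1f,I_1)+ne^{-I_1(nt/m)}\\
&+2\exp\Big(-c\min\Big\{\frac{nu}K,\Big(\frac{n^3u^2}{K^2}\Big)^{1/(2\alpha+1)}\Big\}\Big)+\exp\Big(-\frac{ku^2}{2\E h^2\one_{h<-L}}\Big).
\end{align*}
The last term is read as zero if $f=h$ almost everywhere.
\end{corollary}

\begin{proof}
With $\xi=h-f\le0$, we have $U_n=mU_n(\pi_1f)+R_{n,2}(f)+U_n(\xi-\E\xi)$. Apply \eqref{eq:old} in order one to the first term and Corollary \ref{cor:weibull} to the second. Since $e^x\le1+x+x^2/2$ for $x\le0$, we have $\E e^{a(\xi-\E\xi)}\le e^{a^2\E\xi^2/2}$ for $a\ge0$. By (H) and Chernoff's bound,
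\begin{equation}\label{eq:neg}
\bP(U_n(\xi-\E\xi)>u)\le\exp\big(-ku^2/(2\E\xi^2)\big).
\end{equation}
Adding the three bounds proves the claim.
\end{proof}

\begin{remark}
Take $L=\infty$, $I_1(x)=c_1x^{1/\alpha}$, $\alpha>1$, $\beta<1$ and $u=\eps t$. In the range $n^{-1/2}\le t=o(n^{\alpha-1})$, the exponent in the second line is of larger order than $I_1(nt/m)$, and $v\to\sigma_1^2$ by \cite[Lemma 4]{BMP}. The Gaussian exponent is thus asymptotically $nt^2/(2m^2\sigma_1^2)$, the value given by the central limit theorem.
\end{remark}

\subsection{Lower bound}

Inequality \eqref{eq:main} is optimal whatever the growth of the moments.

\begin{proposition}\label{prop:lower}
Let $\xi\in L^2$ be symmetric and nonzero, and let $1\le r\le m$. There is a kernel $h$ of order $m$ and rank $r$ such that $\|h\|_s\le C_m\|\xi\|_s$ for all $s\ge2$, and
\[
\|U_n\|_p\ge c_m(p/n)^{(r-1)/2}\Lambda_{n,p}(\xi)\qquad(n\ge m,\ 2\le p\le n).
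\]
\end{proposition}

\begin{proof}
Let $X_i=(\xi_i,\eps_i)$, where $\eps_i$ is an independent random sign, and set
\[
h=\sum_{J\subset[m],\,|J|=r}\ \sum_{j\in J}\xi_j\prod_{i\in J\setminus\{j\}}\eps_i .
\]
Choose disjoint sets $J_1,\dots,J_r\subset[n]$ of size $\lfloor n/r\rfloor$. Condition $U_n$ on the $\xi_i$ with $i\in J_1$ and the $\eps_i$ with $i\in J_2\cup\dots\cup J_r$. Then, for each $j\ge2$, take the part that is odd under reversal of all signs in $J_j$. These operations contract $L^p$, and they leave
\[
\binom mr\binom nr^{-1}\Big(\sum_{i\in J_1}\xi_i\Big)\prod_{j=2}^r\Big(\sum_{i\in J_j}\eps_i\Big).
\]
The factors are independent. By the triangle inequality, each has $L^p$ norm at least $1/(2r)$ times that of the corresponding sum over $[n]$. By (L), these full sums have norms at least $cn\Lambda_{n,p}(\xi)$ and $c\sqrt{np}$.
\end{proof}

\subsection{Large Deviation Principle}

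\begin{assumption}\label{as:I}
$I$ is an increasing homeomorphism of $[0,\infty)$, regularly varying with index $1/\alpha$ for some $\alpha>1$, and $I(x)/x$ is nonincreasing. We write $\omega=I^{-1}$.
\end{assumption}

This assumption is in force whenever $I$ appears below. Every regularly varying function with index in $(0,1)$ is asymptotically equivalent to such an $I$. Note that $I$ is subadditive. Call $f$ \emph{$I$-tailed} if $\bP(|f|>x)\le2e^{-cI(x)}$ for some $c>0$ and all $x\ge0$. By Potter's bounds and Markov's inequality, this is equivalent to $\|f\|_s\le K\omega(s)$ for some $K\ge1$ and all $s\ge2$. In particular, projections of $I$-tailed kernels are $I$-tailed.

\begin{defn}
For $f$ of order $d\ge1$, let $\lambda(f)=\sup\{\langle f,\psi^{\otimes d}\rangle:\|\psi\|_2\le1\}$. For a constant, let $\lambda(c)=c_+$. If $h$ has rank $r$, put
\[
g=\pi_rh,\qquad\varphi(x)=\lambda(g(x,\cdot)),
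\]
and, with $0^0=1$,
\begin{equation}\label{eq:rate}
\cI_n(t)=\min\Big\{\frac{nz^2}2+I(y):\ y,z\ge0,\ \ \binom mr\Big(\lambda(g)z^r+\frac rn\,yz^{r-1}\Big)\ge t\Big\}.
\end{equation}
\end{defn}

Here $I(y)$ is the cost of one observation with $\varphi(X_i)\approx y$, and $nz^2/2$ is the cost of changing the law of the others to $(1+z\psi)\mu$. For $r=2$, $\varphi(x)=\|g(x,\cdot)\|_2$. For $r=1$, $\varphi=(h_1)_+$, $\lambda(g)=\sigma_1>0$ and
\begin{equation}\label{eq:rate1}
\cI_n(t)=\min_{0\le y\le nt/m}\Big\{\frac{(nt/m-y)^2}{2n\sigma_1^2}+I(y)\Big\}.
\end{equation}

\begin{theorem}\label{thm:ldp}
Let $h$ be centered, $I$-tailed and of rank $r$. Let $t_n>0$ be such that $p_n=\cI_n(t_n)\to\infty$ and $p_n=o(n)$. Put $\rho_n=\omega(p_n)/\sqrt{np_n}$, and assume that $\lambda(g)>0$ or $\rho_n\to\infty$.
\begin{enumerate}
\item[(a)] If $\bP(\varphi(X)>x)\le e^{-(1-o(1))I(x)}$ as $x\to\infty$, then $\bP(U_n>t_n)\le e^{-(1-o(1))\cI_n(t_n)}$.
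\item[(b)] Suppose that
\begin{equation}\label{eq:cond}
-\log\bP(\varphi(X)>x)\sim I(x)\qquad(x\to\infty).
\end{equation}
If $r=1$, or $\rho_n\to0$, or $\rho_n\to\infty$, then $-\log\bP(U_n>t_n)\sim\cI_n(t_n)$.
\end{enumerate}
Both parts remain true when only $g$ is $I$-tailed, provided that $\|R_{n,r+1}(h)\|_{p_n}=o(t_n)$.
\end{theorem}

The cases $\rho_n\to0$ and $\rho_n\to\infty$ are the Gaussian region and the jump region. This theorem and the next three corollaries are proved in Section \ref{sec:proofs}.

\begin{corollary}\label{cor:fixed}
Let $h$ be centered, $I$-tailed and of rank $r$, and assume \eqref{eq:cond}. Put $\theta=\alpha+(r-1)/2$ and define $b_n$ by $\omega(b_n)b_n^{(r-1)/2}=n^{(r+1)/2}$. For every $t>0$,
\[
\lim_{n\to\infty}\frac{-\log\bP(U_n>t)}{b_n}=\theta\bigg(\frac{t}{r\binom mr\,\alpha^\alpha\,(r-1)^{(r-1)/2}}\bigg)^{1/\theta}.
\]
For $I(x)=x^{1/\alpha}$ the speed is $b_n=n^{(r+1)/(2\alpha+r-1)}$.
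\end{corollary}

\begin{remark}\label{rem:example}
Let $\xi$ be symmetric with $\bP(|\xi|>x)=\exp(-x^{1/\alpha})$. For the kernel of Proposition \ref{prop:lower}, $\varphi(X)$ equals $\xi_++O(1)$ for odd $r$ and $|\xi|+O(1)$ for even $r$. So \eqref{eq:cond} holds with $I(x)=x^{1/\alpha}$, and the speed in Corollary \ref{cor:weibull} is attained for every order and rank.

For a second example take $X=\xi$ and $h(x,y)=\frac12(x\sgn y+y\sgn x)$. Then $r=2$ and $\varphi(x)=|x|/2+O(1)$. With $I(x)=(2x)^{1/\alpha}$ we obtain
\[
-\log\bP(U_n>t)\sim\big(\alpha+\tfrac12\big)\big(\alpha^{-2\alpha}n^3t^2\big)^{1/(2\alpha+1)} .
\]
\end{remark}

\begin{corollary}\label{cor:onesided}
Assume only that $\E h=0$, $\E h^2<\infty$, $\sigma_1>0$ and $\bP(h>x)\le e^{-(1-o(1))I(x)}$. Let $\cI_n$ be given by \eqref{eq:rate1}. If $\cI_n(t_n)\to\infty$ and $\cI_n(t_n)=o(n)$, then $\bP(U_n>t_n)\le e^{-(1-o(1))\cI_n(t_n)}$.
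\end{corollary}

\begin{corollary}\label{cor:poly}
Let $\E h=0$, and let $\bP(h_1>x)$ be regularly varying with index $-\gamma<-2$. Suppose that $\E|h|^q<\infty$ for some $q>\max\{2,2\gamma/3\}$. For each fixed $T$, uniformly in $n^{-1/2}\le t\le T$,
\[
\bP(U_n>t)\sim1-\Phi\Big(\frac{\sqrt n\,t}{m\sigma_1}\Big)+n\,\bP(h_1>nt/m),
\]
where $\Phi$ is the standard normal distribution function.
\end{corollary}

If $h$ also has tail index $\gamma$, the probability for fixed $t$ is therefore $n^{1-\gamma+o(1)}$. The rate suggested in \cite[Section 3]{B} on the basis of \eqref{eq:old} would give $n^{m-\gamma+o(1)}$.

\subsection{Discussion on the necessity of condition \eqref{eq:cond}}

The next theorem, also proved in Section \ref{sec:proofs}, determines the $I$-tailed kernels for which \eqref{eq:old} is sharp.

\begin{theorem}\label{thm:iff}
Let $h$ be centered and $I$-tailed, with $-\log\bP(h>x)\sim I(x)$. For each fixed $t>0$,
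\[
-\log\bP(U_n>t)\sim I(kt)\quad\Longleftrightarrow\quad-\log\bP(h_1>x)\sim I(x).
\]
\end{theorem}

\begin{remark}
The projection can determine the rate even when $h$ is much heavier than $h_1$. Let $I(x)=x^{1/\alpha}$, let $h_1$ be $I$-tailed, and assume \eqref{eq:cond} with $r=1$. Suppose only that $\|h\|_s\le Ks^{\alpha'}$ for $s\ge2$, with $\alpha'\ge\alpha$. For fixed $t$ we have $p_n\asymp n^{1/\alpha}$, and
\[
\|R_{n,2}(h)\|_{p_n}\le C\big(p_n/n+p_n^{\alpha'+1/2}n^{-3/2}\big).
\]
So Theorem \ref{thm:ldp} gives $-\log\bP(U_n>t)\sim(nt/m)^{1/\alpha}$ whenever $\alpha'<(3\alpha-1)/2$.

This threshold cannot be raised. Let $X=(\zeta,\xi)$ have independent symmetric coordinates as in Remark \ref{rem:example}, with parameters $\alpha$ and $\alpha'$. Take $h=\zeta_1+\zeta_2+\frac12(\xi_1\sgn\xi_2+\xi_2\sgn\xi_1)$. That remark gives $\bP(U_n>t)\ge\frac12\exp(-Cn^{3/(2\alpha'+1)})$ for large $n$. The exponent is $o(n^{1/\alpha})$ when $\alpha'>(3\alpha-1)/2$.
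\end{remark}

\section{Future works}

Three cases are not settled here. First, for $r\ge2$ and $\rho_n$ of order one, we prove only the upper bound. The two terms in the constraint of \eqref{eq:rate} may then prefer different tilts $\psi$. Second, if $\varphi(X)$ is much lighter than $g$, our upper bounds apply but need not give the true speed. The kernel $xy$ discussed in \cite{B} is of this type. Third, Theorem \ref{thm:ldp} stops at $\cI_n(t_n)=o(n)$, beyond which the tilt need not be small. We have also not optimized the constant $C_m$ in Theorem \ref{thm:main}.

\section{Proofs}\label{sec:proofs}

The functional $\lambda$ is subadditive and positively homogeneous, and $0\le\lambda(f)\le\|f\|_2$. For canonical $f$ of order $d\ge0$ and $2\le p\le n$, Theorem \ref{thm:main} gives
\begin{equation}\label{eq:crude}
\|U_n(f)\|_p\le C\delta^{d/2}\|f\|_p .
\end{equation}

\subsection{Bounded kernels}

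We need a moderate deviation upper bound of the kind proved in \cite{ES}, but uniform over bounded kernels. The uniformity comes from the weak regularity argument of Frieze and Kannan \cite{FK}.

\begin{lemma}\label{lem:bounded}
Let $p=p_n\to\infty$ with $\delta=p/n\to0$, and fix $A,\eta>0$. The following holds for all large $n$. For any canonical kernels $f_1,f_2$ of orders $d_1,d_2\le m$ bounded by $A$, and any $0\le z\le3\sqrt\delta$,
\[
\bP\big(U_n(f_i)>\lambda(f_i)z^{d_i}+\eta\delta^{d_i/2}\text{ for some }i\big)\le e^{-nz^2/2+\eta p}.
\]
\end{lemma}

\begin{proof}
We may assume $A=1$ and ignore kernels of order $0$. Let $\|f\|_\square$ and $\|f\|_\vee$ be the suprema of $|\langle f,u_1\otimes\dots\otimes u_d\rangle|$ over $\|u_j\|_\infty\le1$ and over $\|u_j\|_2\le1$, respectively. If $|f|\le2$, truncating each $u_j$ at level $R$ gives
\begin{equation}\label{eq:cut}
\|f\|_\vee\le R^d\|f\|_\square+2d/R\qquad(R>0).
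\end{equation}
For bounded canonical $f$, \cite[Theorem 6]{A} bounds the norm of the decoupled sum in \eqref{eq:dec} by
\[
C(np)^{d/2}\|f\|_\vee+C\|f\|_\infty\sum_{0\le j\le i\le d,\ j<d}p^{d-i+j/2}n^{i/2}.
\]
Here we have bounded by $n^{i/2}\|f\|_\infty$ each norm in that theorem that involves $i$ integrated coordinates in $j<d$ blocks. Thus, for $|f|\le2$,
\begin{equation}\label{eq:adam}
\|U_n(f)\|_p\le C\delta^{d/2}\big(\|f\|_\vee+p^{-1/2}+\delta^{1/2}\big).
\end{equation}

For a finite partition $\mathcal P$ of $S$, let $f_{\mathcal P}$ be the average of $f$ over products of cells. It is canonical if $f$ is. Fix $\eps\in(0,1)$. If $\|f-f_{\mathcal P}\|_\square>\eps$, this is witnessed by functions $u_j$ with values $\pm1$. Refining $\mathcal P$ by their level sets increases $\|f_{\mathcal P}\|_2^2$ by at least $\eps^2$. After at most $2/\eps^2$ refinements we reach a partition with at most $N=N(\eps,m)$ cells such that $\|f_i-(f_i)_{\mathcal P}\|_\square\le\eps$ for both $i$.

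Merge all cells of measure less than $\eps/N$ into a largest cell, and call the result $\cQ$. Each $(f_i)_{\mathcal P}$ is within $2m\eps$ in $L^1$ of a $\cQ$-step function. Averaging over $\cQ$ contracts $\|\cdot\|_\square$, so $\|f_i-(f_i)_\cQ\|_\square\le(4m+2)\eps$. By \eqref{eq:cut}, \eqref{eq:adam} and Markov's inequality, we can choose $\eps=\eps(\eta,m)$ so that, for large $n$,
\begin{equation}\label{eq:pseudo}
\bP\big(|U_n(f_i-(f_i)_\cQ)|>\tfrac12\eta\delta^{d_i/2}\big)\le e^{-5p}\qquad(i=1,2).
\end{equation}

Let $\mu_n$ be the empirical measure and $\psi=\sum_{D\in\cQ}(\mu_n(D)/\mu(D)-1)\one_D$. Then $\|\psi\|_2$ is the supremum of $\int u\,d(\mu_n-\mu)$ over $\cQ$-step functions with $\|u\|_2\le1$. These functions form a ball of dimension at most $N$ and are bounded by $\sqrt{N/\eps}$. Bernstein's inequality on a sufficiently fine net, of size independent of $n$, gives for large $n$
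\begin{equation}\label{eq:chi}
\bP(\|\psi\|_2>z)\le e^{-nz^2/2+\eta p/2}\qquad(0\le z\le3\sqrt\delta).
\end{equation}

Suppose that $\|\psi\|_2\le z$, and let $f$ be one of the two kernels, of order $d$. Since $f_\cQ$ is canonical,
\[
\int f_\cQ\,d\mu_n^d=\langle f,\psi^{\otimes d}\rangle\le\lambda(f)z^d .
\]
By inclusion--exclusion, the sum of $f_\cQ$ over distinct indices differs from $n^d\int f_\cQ\,d\mu_n^d$ by a fixed linear combination of sums in which some indices are identified. Consider such a sum with $i$ single indices and $j\ge1$ groups of identified indices, so that $i+2j\le d$. Summing over a single index amounts to integrating against $n\psi\,d\mu$. The sum is therefore at most $n^{i+j}z^i\le C(np)^{d/2}/p$ in absolute value. Hence $U_n(f_\cQ)\le\lambda(f)z^d+o(\delta^{d/2})$, uniformly. Together with \eqref{eq:pseudo} and \eqref{eq:chi}, this proves the lemma.
\end{proof}

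\subsection{Proof of Theorem \ref{thm:ldp}}

We drop the subscript from $p_n$ and $\rho_n$. By passing to subsequences we may assume that $\rho\to0$ or $\inf\rho>0$. Put
\[
\tau_0=\delta^{r/2},\qquad\tau_1=\delta^{(r-1)/2}\,\frac{\omega(p)}n=\rho\tau_0,\qquad\tau=\tau_0+\tau_1,\qquad\bar t=t_n\Big/\binom mr,
\]
and
\[
F(y,z)=\lambda(g)z^r+\frac rnyz^{r-1},\qquad\mathcal J(t)=\min\{nz^2/2+I(y):\ y,z\ge0,\ F(y,z)\ge t\}.
\]
Then $\mathcal J(\bar t)=p$. For $c\ge1$, replacing $(y,z)$ by $(cy,cz)$ multiplies $F$ by $c^r$ and the cost by at most $c^2$. Thus
\begin{equation}\label{eq:scale}
\mathcal J(ct)\le c^2\mathcal J(t)\qquad(c\ge1).
\end{equation}
A minimizer for $\bar t$ has $z\le\sqrt{2\delta}$ and $y\le\omega(p)$, so $\bar t\le C\tau$. The point $(\omega(p/3),\sqrt\delta)$ costs less than $p$, so $\bar t\ge\lambda(g)\tau_0+c\tau_1$. Under our hypotheses it follows that $\bar t\asymp\tau$.

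We have $U_n=\binom mrU_n(g)+R_{n,r+1}(h)$. If $h$ is $I$-tailed, Theorem \ref{thm:main} and Lemma \ref{lem:Lambda} give $\|R_{n,r+1}(h)\|_p\le C\sqrt\delta\,\tau$. So in both versions of the theorem this norm is $o(\tau)$. By Markov's inequality, for all fixed $\eta,M>0$ and large $n$,
\begin{equation}\label{eq:rem}
\bP(|R_{n,r+1}(h)|>\eta\tau)\le e^{-Mp}.
\end{equation}

The next lemma reduces the upper bound to a bounded number of jumps.

\begin{lemma}\label{lem:reduce}
Let $z_t(y)=\min\{2\sqrt\delta,\ \inf\{z\ge0:F(y,z)\ge t\}\}$. For each $\eta>0$ there is an integer $l\ge0$ such that, with $Y=\sum_{i\le l}\varphi(X_i)$, for all large $n$ and all $t>0$,
\[
\bP(U_n(g)>t+\eta\tau)\le e^{\eta p}\,\E e^{-nz_t(Y)^2/2}.
\]
\end{lemma}

\begin{proof}
It suffices to prove this with $C\eta$ in place of $\eta$, where $C$ does not depend on $\eta$. The expectation is at least $e^{-2p}$, so events of probability $e^{-3p+o(p)}$ may be discarded.

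\emph{Step 1: truncation.}
Write $g=f_1+f_2+f_3$, where
\[
f_1=\pi_r(g\one_{|g|\le L}),\qquad f_2=\pi_r(g\one_{L<|g|\le\omega(\eps p)}),\qquad f_3=\pi_r(g\one_{|g|>\omega(\eps p)}).
\]
By Theorem \ref{thm:main}, Lemma \ref{lem:Lambda} with $u=\eps p$, and regular variation, for $n/2\le N\le n$,
\[
\|U_N(f_2)\|_p\le C\tau_0\big(\|g\one_{|g|>L}\|_4+o(1)\big)+C\tau_1\big(\eps^{\alpha-1}+o(1)\big).
\]
Fix $L$ large and $\eps$ small so that this is eventually at most $e^{-4}\eta\tau$, and so that $\lambda(f_1)\le\lambda(g)+\eta$.

If $\rho\to0$, the same estimate with $u=p$ gives $\|U_n(f_2+f_3)\|_p\le e^{-3}\eta\tau$ for large $n$. The claim with $l=0$ then follows from Markov's inequality and Lemma \ref{lem:bounded}, applied to $f_1$ with $z=z_t(0)$. From now on assume $\inf\rho>0$. Then $\omega(p)\ge c\sqrt n$, so $\log n=o(p)$.

\emph{Step 2: removing finitely many observations.}
By the Markov and Cauchy--Schwarz inequalities, for some $c_\eps>0$ and large $n$,
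\[
\bP(|f_3|>n^{-r})\le(2n)^r\|g\|_2\,\bP(|g|>\omega(\eps p))^{1/2}\le e^{-c_\eps p}.
\]
Call an $r$-subset of $[n]$ bad if $|f_3|>n^{-r}$ at the corresponding observations. The probability that there are $M$ disjoint bad sets is at most $(n^re^{-c_\eps p})^M$, which is less than $e^{-3p}$ for a suitable fixed $M$. Otherwise the union of a maximal disjoint family of bad sets meets every bad set, and so does some set of exactly $l=rM$ indices.

Let $U'$ denote U-statistics based on $X_{l+1},\dots,X_n$. A union bound over the set of $l$ indices costs a factor $n^l=e^{o(p)}$. By exchangeability, it remains to bound the probability of
\begin{equation}\label{eq:event}
\{U_n(g)>t+C\eta\tau,\ \ |U'(f_3)|\le n^{-r}\}.
\end{equation}

\emph{Step 3: the effect of the removed observations.}
We have
\[
U_n(g)=\sum_{j=0}^r\frac{\binom{n-l}{r-j}}{\binom nr}\sum_{J\subset[l],\,|J|=j}U'\big(g(X_J,\cdot)\big).
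\]
The coefficients for $j=0$ and $j=1$ are at most $1$ and $r/n$. Each $g(X_J,\cdot)$ is almost surely canonical. By \eqref{eq:crude}, applied conditionally on $X_J$, a term with $j\ge2$ has $L^p$ norm $O(n^{-j}\delta^{(r-j)/2}\omega(p))=o(\tau_1)$.

For $j=1$ introduce the random kernels
\[
G=\frac1{\omega(p)}\sum_{i\le l}g(X_i,\cdot),\qquad G_A=\pi_{r-1}(G\one_{|G|\le A}).
\]
Since $G-G_A=\pi_{r-1}(G\one_{|G|>A})$ and $|G|\one_{|G|>A}\le G^2/A$,
\[
\big(\E\|G-G_A\|_p^p\big)^{1/p}\le\frac{2^r}A\Big(\frac{lK\omega(2p)}{\omega(p)}\Big)^2 .
\]
The ratio $\omega(2p)/\omega(p)$ is bounded. By \eqref{eq:crude} and Markov's inequality, we can fix $A$ so that $\|G-G_A\|_2\le\eta$ and $|U'(G-G_A)|\le\eta\delta^{(r-1)/2}$ outside an event of probability $2e^{-3p}$. Also $n^{-r}=o(\tau)$. Thus, on $\{|U'(f_3)|\le n^{-r}\}$ and outside events of total probability $O(e^{-3p})$,
\begin{equation}\label{eq:two}
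U_n(g)\le U'(f_1)_++\frac rn\omega(p)U'(G_A)_++C'\eta\tau,\qquad\lambda(G_A)\le\frac Y{\omega(p)}+\eta,
\end{equation}
where $C'$ depends only on $r$.

\emph{Step 4: the tilt.}
Condition on $X_1,\dots,X_l$ and put $z=z_t(Y)$. If $z>0$, then $F(Y,z)\le t$ by continuity. Apply Lemma \ref{lem:bounded} to $f_1$ and $G_A$, with sample size $n-l$. Outside an event of conditional probability $e^{-nz^2/2+2\eta p}$, \eqref{eq:two} implies
\[
U_n(g)\le F(Y,z)+C\eta\tau\le t+C\eta\tau .
\]
If $z=0$, this probability bound is trivial. So \eqref{eq:event} has probability at most $e^{2\eta p}\E e^{-nz_t(Y)^2/2}+O(e^{-3p})$, as required.
\end{proof}

\begin{proof}[Proof of part (a)]
Fix a small $\eta>0$ and take $t=\bar t-2\eta\tau\ge(1-C\eta)\bar t$. By the definition of $z_t$ and \eqref{eq:scale},
\[
nz_t(Y)^2/2+I(Y)\ge\min\{2p,\mathcal J(t)\}\ge(1-C\eta)^2p .
\]
Since $I$ is subadditive,
\[
\E e^{-nz_t(Y)^2/2}\le\E e^{-(1-\eta)nz_t(Y)^2/2}\le e^{-(1-\eta)(1-C\eta)^2p}\big(\E e^{(1-\eta)I(\varphi(X))}\big)^l .
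\]
The last factor is finite by hypothesis and does not depend on $n$. Combine this with Lemma \ref{lem:reduce} and \eqref{eq:rem}, and let $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of part (b)]
Only the lower bound on the probability remains. Fix $\eta\in(0,1)$. By \eqref{eq:scale} there are $y,z\ge0$ with
\[
F(y,z)\ge(1+3\eta)\bar t,\qquad nz^2/2+I(y)\le(1+3\eta)^2p\le16p .
\]
In particular $z=O(\sqrt\delta)$ and $y=O(\omega(p))$. Let $K$ satisfy $\|g\|_s\le K\omega(s)$ for $s\ge2$, and set
\[
D=\{x:\ \varphi(x)>y,\ \ \|g(x,\cdot)\|_4\le e^{20}K\omega(p)\}.
\]
By Markov's inequality with exponent $p$, the second condition fails with probability at most $e^{-20p}$. By \eqref{eq:cond}, $\mu(D)\ge e^{-I(y)-\eta p}$ for large $n$. We discard the null set where $g(x,\cdot)$ is not canonical.

We next choose a bounded tilt. If $\|\psi\|_2\le1$, then $\|\psi\one_{|\psi|>R}\|_{4/3}\le R^{-1/2}$. So truncating $\psi$ at $R$ changes $\langle f,\psi^{\otimes d}\rangle$ by at most $dR^{-1/2}\|f\|_4$. For canonical $f$, centering $\psi$ does not change this pairing. It follows that, for large $n$ and each $x\in D$, there is a centered $\psi$ with $\|\psi\|_2\le1$, bounded uniformly in $n$ and $x$, such that
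\begin{equation}\label{eq:tilt}
z^r\langle g,\psi^{\otimes r}\rangle+\frac rnz^{r-1}\langle g(x,\cdot),\psi^{\otimes(r-1)}\rangle\ge F(y,z)-\eta\bar t .
\end{equation}
Indeed, if $r=1$ or $\rho\to0$, choose $\psi$ nearly optimal for $g$. When $r=1$, the second term on the left is $g(x)/n>y/n$. When $\rho\to0$, that term and its counterpart in $F$ are $O(\tau_1)=o(\tau)$. If $r\ge2$ and $\rho\to\infty$, choose $\psi$ nearly optimal for $g(x,\cdot)/\omega(p)$. Then the first term on the left and its counterpart in $F$ are $O(\tau_0)=o(\tau)$.

Fix $X_1=x$, and let $X_2,\dots,X_n$ be independent with law $\nu=(1+z\psi)\mu$. For canonical $f$ of order $d$, integrating a coordinate against $\nu$ is the same as integrating it against $z\psi\,d\mu$. The variance formula for U-statistics therefore gives
\[
\E_\nu U_{n-1}(f)=z^d\langle f,\psi^{\otimes d}\rangle,\qquad
\Var_\nu U_{n-1}(f)\le C\|f\|_2^2\sum_{j=1}^dn^{-j}z^{2(d-j)}\le\frac{C\delta^d\|f\|_2^2}p .
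\]
Now $U_n(g)=(1-\frac rn)U_{n-1}(g)+\frac rnU_{n-1}(g(x,\cdot))$, with the statistics on the right based on $X_2,\dots,X_n$. By \eqref{eq:tilt} and Chebyshev's inequality, $U_n(g)>(1+\eta)\bar t$ with $\nu$-probability tending to one, uniformly in $x\in D$.

The log-likelihood ratio $\sum_{i\ge2}\log(1+z\psi(X_i))$ has $\nu$-mean at most $nz^2/2+O(nz^3)=nz^2/2+o(p)$ and variance $O(p)$. So it is at most $nz^2/2+\eta p$ with $\nu$-probability tending to one, again uniformly. Changing measure and integrating over $D$, we obtain
\[
\bP(U_n(g)>(1+\eta)\bar t)\ge\tfrac12\mu(D)e^{-nz^2/2-\eta p}\ge\tfrac12e^{-(1+3\eta)^2p-2\eta p}.
\]
Use \eqref{eq:rem} and let $\eta\downarrow0$.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:fixed}, \ref{cor:onesided} and \ref{cor:poly}}

\begin{proof}[Proof of Corollary \ref{cor:fixed}]
Since $\omega(x)/x\to\infty$, we have $b_n=o(n)$. Substitute $z=\zeta\sqrt{b_n/n}$ and $y=w\,\omega(b_n)$ in \eqref{eq:rate}. Locally uniformly in $(w,\zeta)$, the cost divided by $b_n$ tends to $\zeta^2/2+w^{1/\alpha}$, and $F(y,z)\to rw\zeta^{r-1}$. Points of cost $O(b_n)$ have bounded $(w,\zeta)$. Hence
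\[
\cI_n(t)/b_n\to\min\Big\{\zeta^2/2+w^{1/\alpha}:\ r\binom mrw\zeta^{r-1}\ge t\Big\}.
\]
Subject to $\zeta^2/2+w^{1/\alpha}=c$, the product $w\zeta^{r-1}$ is largest at $w^{1/\alpha}=c\alpha/\theta$, where it equals $(c/\theta)^\theta\alpha^\alpha(r-1)^{(r-1)/2}$. This gives the stated constant. Finally $\rho_n\asymp(n/b_n)^{r/2}\to\infty$, so Theorem \ref{thm:ldp}(b) applies.
\end{proof}

We will use the following fact twice. If $f$ is centered and $\bP(f>x)\le e^{-(1-o(1))I(x)}$, then Jensen's inequality and $\log x=o(I(x))$ give
\begin{equation}\label{eq:proj}
\bP(\pi_1f>x+1)\le\E(\pi_1f-x)_+\le\E(f-x)_+\le e^{-(1-o(1))I(x)}.
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:onesided}]
Fix $\eta\in(0,1)$. Put $\xi=h\one_{h<-L}$ and $f=h-(\xi-\E\xi)$, which is centered and $I$-tailed. For large $L$, $\|\pi_1f\|_2$ is within a factor $1+\eta$ of $\sigma_1$. By \eqref{eq:scale}, the rate \eqref{eq:rate1} for $f$ at $(1-\eta)t_n$ then lies between $(1-\eta)^2(1+\eta)^{-2}\cI_n(t_n)$ and $(1+\eta)^2\cI_n(t_n)$. By \eqref{eq:proj}, Theorem \ref{thm:ldp}(a) applies to $\bP(U_n(f)>(1-\eta)t_n)$.

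Since $\cI_n(t_n)\le nt_n^2/(2m^2\sigma_1^2)$, inequality \eqref{eq:neg} gives $\bP(U_n(\xi-\E\xi)>\eta t_n)\le e^{-2\cI_n(t_n)}$ when $L$ is large. Add the two bounds and let $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:poly}]
For $mU_n(h_1)$ in place of $U_n$, the formula is Nagaev's theorem for i.i.d.\ summands with a regularly varying right tail of index $-\gamma<-2$ and a finite absolute moment of order greater than two \cite[Theorem 1.9]{N79}. Together with the central limit theorem, it holds uniformly for $t\ge n^{-1/2}/2$.

Choose $\eps\in(0,1/2)$ with $q(3/2-\eps)>\gamma$, and let $u=tn^{-\eps}$. Replacing $t$ by $t\pm u$ changes the right side of the formula by a factor $1+o(1)$. For the second term this is regular variation. For the Gaussian term it holds when $nt^2\le n^{\eps/2}$, and otherwise that term is negligible. It remains to prove that $\bP(|R_{n,2}(h)|>u)=o(n\bP(h_1>nt/m))$.

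Take $L=n^{3/2}u$ and a fixed $p\ge q$. Log-convexity of moments gives
\[
\Lambda_{n,p}(h\one_{|h|\le L})\le C\big(n^{-1/2}+n^{-1}(nL^{p-q})^{1/p}\big).
\]
Also $\E h^2\one_{|h|>L}\le CL^{2-q}$. So \eqref{eq:maintail} gives $\bP(|R_{n,2}(h)|>u)\le C(nu)^{-p}+CnL^{-q}$. Here $nu\ge n^{1/2-\eps}$ and $L\ge c(nt)^{3/2-\eps}$. Both terms are of the required order once $p$ is large.
\end{proof}

\subsection{Proof of Theorem \ref{thm:iff}}

\begin{proof}
Suppose first that $h_1=0$. With $p=I(kt)$, Theorem \ref{thm:main} and Lemma \ref{lem:Lambda} give $\|U_n\|_p\to0$. Hence $-\log\bP(U_n>t)/I(kt)\to\infty$, and both statements fail.

Now let $r=1$. The computation in the proof of Corollary \ref{cor:fixed} gives $p=\cI_n(t)\sim I(kt)$ and $\rho\to\infty$. Sufficiency follows from Theorem \ref{thm:ldp}(b).

For necessity, suppose that the condition on $h_1$ fails. By \eqref{eq:proj}, there are $c>0$ and $x_j\to\infty$ with $\bP(\varphi(X)>x_j)\le e^{-(1+c)I(x_j)}$. Since $\alpha>1$, we can choose $\eps\in(0,1)$ with $\min\{c,\eps^{1/\alpha}\}\ge4\eps$. We work along $n=\lceil(1+2\eps)mx_j/t\rceil$, so that $p\le(1+2\eps)I(x_j)$ for large $j$.

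Apply Lemma \ref{lem:reduce} at the level $t'=t/m-2\eta\tau$. Here $\tau$ is bounded and $\delta\to0$. So for small $\eta$ and large $j$, we have $z_{t'}(Y)=2\sqrt\delta$ whenever $Y\le(1+\eps)x_j$. With \eqref{eq:rem}, this gives
\begin{equation}\label{eq:gap}
\bP(U_n>t)\le e^{2\eta p}\big(\bP(Y>(1+\eps)x_j)+e^{-2p}\big).
\end{equation}

By concavity, $\sum u_i^{1/\alpha}\ge1+\eps^{1/\alpha}$ whenever $0\le u_i\le1$ and $\sum u_i\ge1+\eps$. Moreover $I(ux_j)/I(x_j)\to u^{1/\alpha}$ uniformly on $[0,1]$. Thus $Y>(1+\eps)x_j$ implies that either some $\varphi(X_i)$ with $i\le l$ exceeds $x_j$, or
\[
\sum_{i\le l}I(\varphi(X_i))\ge(1+\eps^{1/\alpha}-o(1))I(x_j).
\]
By \eqref{eq:proj}, $\E e^{aI(\varphi(X))}<\infty$ for every $a<1$. The choice of $x_j$ and Chernoff's bound now give
\[
\bP(Y>(1+\eps)x_j)\le e^{-(1+4\eps-o(1))I(x_j)}.
\]
By \eqref{eq:gap}, the lower limit of $-\log\bP(U_n>t)/I(kt)$ along our subsequence is at least $\frac{1+4\eps}{1+2\eps}-2\eta$. This exceeds $1$ for small $\eta$, so the first statement fails too.
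\end{proof}

\begin{thebibliography}{99}
\bibitem{A} R. Adamczak. Moment inequalities for U-statistics. \emph{Ann. Probab.} 34 (2006), 2288--2314.
\bibitem{Ar} M. A. Arcones. A Bernstein-type inequality for U-statistics and U-processes. \emph{Statist. Probab. Lett.} 22 (1995), 239--247.
\bibitem{B} M. Bakhshizadeh. Exponential tail bounds and large deviation principle for heavy-tailed U-statistics. arXiv:2301.11563.
\bibitem{BMP} M. Bakhshizadeh, A. Maleki and V. H. de la Pe\~na. Sharp concentration results for heavy-tailed distributions. \emph{Inf. Inference} 12 (2023). Numbering as quoted in \cite{B}.
\bibitem{BKLP} F. Brosset, T. Klein, A. Lagnoux and P. Petit. Large deviations at the transition for sums of Weibull-like random variables. arXiv:2007.08164.
\bibitem{CK} A. Chakrabortty and A. K. Kuchibhotla. Tail bounds for canonical U-statistics and U-processes with unbounded kernels. Preprint, 2018.
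\bibitem{ES} P. Eichelsbacher and U. Schmock. Rank-dependent moderate deviations of U-empirical measures in strong topologies. \emph{Probab. Theory Related Fields} 126 (2003), 61--90.
\bibitem{FK} A. Frieze and R. Kannan. Quick approximation to matrices and applications. \emph{Combinatorica} 19 (1999), 175--220.
\bibitem{GLZ} E. Gin\'e, R. Lata{\l}a and J. Zinn. Exponential and moment inequalities for U-statistics. In \emph{High Dimensional Probability II}, Birkh\"auser, 2000, 13--38.
\bibitem{G} D. Giraudo. An exponential inequality for U-statistics of i.i.d.\ data. arXiv:1911.05502.
\bibitem{GSS} F. G\"otze, H. Sambale and A. Sinulis. Concentration inequalities for polynomials in $\alpha$-sub-exponential random variables. arXiv:1903.05964.
\bibitem{H} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.
\bibitem{KL} K. Kolesko and R. Lata{\l}a. Moment estimates for chaoses generated by symmetric random variables with logarithmically convex tails. arXiv:1508.07541.
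\bibitem{L} R. Lata{\l}a. Estimation of moments of sums of independent real random variables. \emph{Ann. Probab.} 25 (1997), 1502--1513.
\bibitem{LZ} R. Lata{\l}a and J. Zinn. Necessary and sufficient conditions for the strong law of large numbers for U-statistics. \emph{Ann. Probab.} 28 (2000), 1908--1924.
\bibitem{Ma} A. Maurer. A Bernstein-type inequality for functions of bounded interaction. \emph{Bernoulli} 25 (2019), 1451--1471.
\bibitem{Mi} S. Minsker. U-statistics of growing order and sub-Gaussian mean estimators with sharp constants. \emph{Math. Stat. Learn.} 7 (2024), 1--39.
\bibitem{N69} A. V. Nagaev. Integral limit theorems taking large deviations into account when Cram\'er's condition does not hold, I, II. \emph{Theory Probab. Appl.} 14 (1969), 51--64 and 193--208.
\bibitem{N79} S. V. Nagaev. Large deviations of sums of independent random variables. \emph{Ann. Probab.} 7 (1979), 745--789.
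\end{thebibliography}

\end{document}
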